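# A Median Voter Theorem for Instant Runoff Voting with Probabilistic Voters

Claude

*Autonomous unpublished manuscript*

## Abstract

Instant runoff voting (IRV) protects moderate candidates in a weak sense, but it can eliminate the candidate closest to the median voter. We show that this "center squeeze" vanishes at a sharp threshold when voters are not perfectly ideological. We use the logit model of spatial voting, with quadratic loss, noise level $T$, and a continuum of voters whose distribution has a density and optimal sub-Gaussian variance proxy $\sigma^2<\infty$. For every symmetric electorate on the line, IRV elects a candidate closest to the median from every field of candidates if and only if $T\ge\sigma^2$. For uniform, normal and symmetric Beta voters, $\sigma^2$ is the variance. Without symmetry, we locate the threshold for always electing the Condorcet winner on the line within a factor of $3/2$. In any dimension, the mean position wins whenever it is on the ballot if and only if $T\ge\sigma^2$. For $T>\sigma^2$, the winner's distance from the mean is within a factor of the best available that depends only on $T/\sigma^2$. Plurality has no such guarantees at any noise level. Finally, for uniform voters and candidates in $[0,1]$, the known exclusion zone $[1/6,5/6]$ holds at every noise level.

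## 1 Introduction

In an instant runoff election, voters rank the candidates. The candidate with the fewest first preferences is removed, and this is repeated until one is left. Whether the procedure favors moderates is a central question in the debate over its adoption. The benchmark is Black's median voter theorem [2]: when voters and candidates lie on a line, the median voter's favorite beats every rival head to head, so any Condorcet method elects that candidate. IRV need not, because a centrist can lose first preferences to neighbors on both sides. Critics cite this *center squeeze* as a reason to prefer Condorcet methods [1].

The known guarantees for IRV fall well short of Black's. Grofman and Feld [6] show that with single-peaked preferences and at most four candidates, IRV elects the median candidate whenever plurality does. Tomlinson, Ugander and Kleinberg [16] handle any number of candidates through *exclusion zones*, which are sets of positions that contain the winner whenever they contain a candidate. For uniform voters on $[0,1]$, the smallest zone is $[1/6,5/6]$. For highly polarized voters the effect reverses and the extremes are protected. For uniform voters on a box of dimension two or more, there is no nontrivial zone [17].

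These results assume that position alone determines every ballot. Actual voters also respond to local ties, personality and campaign contact, and Tomlinson et al. [16] list probabilistic voting as an open direction. They also ask about asymmetric electorates, higher dimensions and strategic candidates. Simulations leave the role of noise unclear. McCune et al. [12] find that the gap between IRV and Condorcet methods largely closes under more realistic voter behavior, although the limited misperception of positions that they test contributes little. One might expect noise to hurt moderates, since every additional extremist now draws some votes from the center.

**A threshold for the center squeeze.** We study the standard logit model [13]. A voter at $v$ gives a candidate at $y$ the utility $-|v-y|^2/2T$ plus an independent Gumbel term. The model of [16] is the limit $T\to0$. We measure the spread of the electorate by its *variance proxy*, the least $\sigma^2$ such that a random voter position $V$ with mean $\mu$ satisfies

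$$\mathrm E\, e^{\theta\cdot(V-\mu)}\le e^{\sigma^2|\theta|^2/2}\qquad\text{for all }\theta .$$

We assume throughout that $V$ has a density and that $\sigma^2<\infty$. The proxy equals the variance for normal voters and for an equal mixture of two normals with a common variance. It also equals the variance, $1/(8\alpha+4)$, for the Beta$(\alpha,\alpha)$ electorates studied in [16], by a theorem of Marchal and Arbel [11].

Our main result is that **for symmetric voters on the line, IRV always elects a candidate closest to the median if and only if $T\ge\sigma^2$** (Theorem 1). One threshold serves for all numbers and placements of candidates, and the result covers the polarized electorates in which noiseless IRV favors extremists.

The threshold is compatible with strongly ideological voting. Suppose $T$ equals the variance, and place two candidates one standard deviation to either side of the median. A voter located at one of them prefers that candidate with probability $1/(1+e^{-2})\approx0.88$.

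The effect depends on the voting system as well as on the noise. Plurality, two-round runoff and systems with a top-four primary have no bounded exclusion zone at any $T$ (Theorem 2). Below the threshold, IRV can still moderate: for uniform voters and candidates in $[0,1]$, the interval $[1/6,5/6]$ is an exclusion zone for every $T>0$ (Theorem 3).

We then drop symmetry and allow any dimension. The mean position is by itself an exclusion zone exactly when $T\ge\sigma^2$. When $T>\sigma^2$, the winner is at most $\big((T+\sigma^2)/(T-\sigma^2)\big)^2$ times as far from the mean as the closest candidate (Theorem 4). This has consequences for both random and strategic candidates (Corollaries 1 and 2). For asymmetric voters on the line, IRV elects the Condorcet winner whenever there is one if $T\ge\frac32\sigma^2$, and can fail to if $T<\sigma^2$ (Theorem 5).

Several ingredients have precedents. Enough noise is known to make the center an equilibrium for competitors who maximize their share in a single round [3, 9, 15]. Our theorems instead identify the winner of a many-round count from an arbitrary field. Durand [4] found phase transitions for the manipulability of voting rules in a non-spatial model, and Theorem 4(a) works by exhibiting what he calls a Super Condorcet Winner. Probabilistic voting has also been studied for metric distortion [5]. Outside voting, a transition at the variance appears in clustering [14], and our condition $T\ge\sigma^2$ is Lindsay's criterion [10] for a point mass to maximize a Gaussian mixture likelihood. Our main tool is a comparison between two elections, proved by counting sign changes as in the theory of total positivity [8].

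All of our results concern complete ballots, a continuum of voters and a common noise level. We do not estimate $T$ for any real electorate.

## 2 Symmetric voters

We first fix notation for any dimension $d$. A *field* $S$ is a finite list of candidate positions in $\mathbb R^d$, with repetitions allowed. Each voter draws one standard Gumbel term per candidate and ranks the candidates by utility. When the remaining field is $S$, a voter at $v$ ranks a given candidate at $y$ first with probability proportional to $e^{-|v-y|^2/2T}$ [13]. Ties in the count may be broken arbitrarily.

In proofs we translate so that $\mu=0$ and rescale so that $T=1$, except where we say otherwise. The variance proxy becomes $\gamma=\sigma^2/T$. The vote share of a candidate at $y$ is then

$$s(y)=\mathrm E\left[\frac{K_y}{Z}\right],\qquad K_y=e^{V\cdot y-|y|^2/2},\qquad Z=\sum_{z\in S}K_z .$$

We view $K_y$ and $Z$ as functions of the voter's position. Put $M(y)=\mathrm E K_y$. Then $\gamma\le1$ if and only if $M(y)\le1$ for all $y$. The definition of $\gamma$ also gives

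$$\mathrm E[K_y/K_x]\le\exp\left(\tfrac12\left(\gamma|y-x|^2-|y|^2+|x|^2\right)\right).\tag{1}$$

We say $x$ *beats* $y$ if $x$ gets more than half the vote in the field $\{x,y\}$. A *Condorcet winner* beats every candidate at another position. The share of $x$ against $y$ is $\mathrm E[1/(1+K_y/K_x)]$, so strict Jensen's inequality gives

$$y\ne x\ \text{ and }\ \mathrm E[K_y/K_x]\le1\quad\Longrightarrow\quad x\text{ beats }y.\tag{2}$$

On the line, $(K_y-K_x)/(K_y+K_x)=\tanh\big(\frac{y-x}2(V-\frac{x+y}2)\big)$. For symmetric voters it follows that $x$ beats $y$ exactly when $|x|<|y|$.

Call a candidate *safe* in a round if some rival has a strictly smaller share. A set is an exclusion zone if its last remaining candidate is safe in every round. We will also use Chebyshev's association inequality: $\mathrm E[fg]\ge \mathrm Ef\,\mathrm Eg$ when $f$ and $g$ are monotone in the same direction as functions of one real random variable. It is strict if both are strictly monotone and the variable is not constant.

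**The median voter theorem.** We can now state the main result.

**Theorem 1.** *(Median voter theorem for IRV.) Let voters on the line be symmetric about $\mu$.*

*(a) If $T\ge\sigma^2$, then IRV elects a candidate closest to $\mu$ from every field.*

*(b) If $T<\sigma^2$, there is a field in which the only candidate at $\mu$ is eliminated first.*

*(c) For any $T>0$ and $r\ge0$, if $\mathrm E\,e^{y(V-\mu)/T}\le e^{y^2/2T}$ for all $|y|>r$, then $[\mu-r,\mu+r]$ is an exclusion zone.*

As in [16], we examine the last moderate. The argument there shows that this candidate holds more than a third of the vote. With noise that is false, because enough extremists push the moderate's share arbitrarily close to zero. We show instead that the moderate stays ahead of one of their neighbors. This is easy at the end of a field.

**Lemma 1.** *On the line, suppose all rivals of $x$ lie strictly to one side of $x$, and $x$ beats the nearest one. Then $x$ is safe.*

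*Proof.* Say the nearest rival is $b>x$. The function $g=(K_x-K_b)/(K_x+K_b)$ is decreasing and has positive mean. The function $w=(K_x+K_b)/Z$ is non-increasing, since $K_y/(K_x+K_b)$ is increasing for every $y\ge b$. Hence $s(x)-s(b)=\mathrm E[gw]\ge \mathrm Eg\,\mathrm Ew>0$. ∎

For a candidate with neighbors on both sides, we compare the actual election with a simpler one. A *reference* is a nonempty finite sum $Z^*=\sum_j w_jK_{y_j}$ with positive weights. Its positions need not belong to $S$. Write $s^*(y)=\mathrm E[K_y/Z^*]$.

**Lemma 2.** *(Comparison.) Let $a<x<b$ be candidates on the line, and let $Z^*$ be a reference with $s^*(x)\ge\max\{s^*(a),s^*(b)\}$. Put $c=s(x)/s^*(x)$ and $U=Z^*-cZ$. Write $U$ as a combination of distinct functions $K_y$, ordered by $y$. Suppose $U\not\equiv0$ and no negative coefficient lies between two positive ones. Then $s(x)>\min\{s(a),s(b)\}$.*

*Proof.* Define the linear functional $\langle\psi\rangle=\mathrm E[\psi U/(ZZ^*)]$, so that $\langle K_y\rangle=s(y)-cs^*(y)$. If the conclusion fails, then

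$$\langle K_a\rangle\ge0,\qquad\langle K_x\rangle=0,\qquad\langle K_b\rangle\ge0.\tag{3}$$

Descartes' rule for exponential sums [7] says that a nonzero sum $\sum_j c_je^{y_jv}$ with $y_1<y_2<\cdots$ has at most as many real zeros, counted with multiplicity, as the sequence $(c_j)$ has sign changes. The coefficients of $U$ change sign at most twice. If they change sign twice, then $U$ is negative near both $-\infty$ and $+\infty$. In every case $J=\{v:U(v)>0\}$ is an interval. It is neither empty nor all of $\mathbb R$, because $\langle K_x\rangle=0$.

The ratio $f_a=K_a/K_x$ is strictly decreasing, $f_b=K_b/K_x$ is strictly increasing, and both are strictly convex. We choose $\alpha,\beta\ge0$ and $\theta$ so that $\alpha f_a+\beta f_b-\theta$ is negative on $J$ and positive outside its closure.

- If $J=(u,\infty)$, take $f_a-f_a(u)$.
- If $J=(-\infty,u)$, take $f_b-f_b(u)$.
- If $J=(u,u')$, take $\alpha=f_b(u')-f_b(u)$ and $\beta=f_a(u)-f_a(u')$. The strictly convex function $\alpha f_a+\beta f_b$ has the same value at $u$ and $u'$, and we let $\theta$ be that value.

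Set $\psi=\alpha K_a+\beta K_b-\theta K_x$. Then $\psi U<0$ at all but finitely many points, so $\langle\psi\rangle<0$. But (3) gives $\langle\psi\rangle\ge0$. ∎

The most useful reference is a tied race between two candidates. The next lemma shows that such a race can certify safety in an arbitrarily large field.

**Lemma 3.** *Let $a<b$ be candidates, and let $x$ be the only candidate in $(a,b)$. Let $\bar x\in(a,b)$ be a position that ties with $x$ head to head, possibly $x$ itself. If the reference $Z^*=K_x+K_{\bar x}$ has $s^*(a),s^*(b)\le1/2$, then $x$ is safe.*

*Proof.* The tie gives $s^*(x)=1/2$. If $x$ is not safe, then $s(x)\le1/3$, so $c\le2/3$. The coefficients of $Z^*-cZ$ are then positive at $x$ and $\bar x$. They are negative only at the other candidates, all of whom lie outside $(a,b)$. Lemma 2 now shows that $x$ is safe, a contradiction. ∎

The converse rests on a construction that works in any dimension. A crowd stands just to one side of the center, and a single rival draws votes from the other side. The proof is in Appendix A.

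**Lemma 4.** *For any electorate in $\mathbb R^d$ with $T<\sigma^2$, there is a field whose only candidate at $\mu$ is the Condorcet winner and has the strictly smallest share.*

*Proof of Theorem 1.* Part (b) follows from Lemma 4. Part (a) follows from (c) by taking $r$ to be the distance from $\mu$ to the closest candidate.

For (c), the normalized hypothesis is that $M(y)\le1$ for $|y|>r$. Let $x$ be the last candidate in $[-r,r]$. It beats every remaining rival, so by Lemma 1 we may assume that it has neighbors $a<-r$ and $b>r$.

Take $\bar x=-x$. Let $y\in\{a,b\}$ and $\theta=1-x^2/y^2\in(0,1]$. Since $u^{-2}\log\cosh u$ decreases in $|u|$, we have $\cosh(xV)\ge\cosh(yV)^{1-\theta}$. Symmetry and Jensen's inequality give

$$2s^*(y)=e^{-\theta y^2/2}\,\mathrm E\left[\frac{\cosh yV}{\cosh xV}\right]\le e^{-\theta y^2/2}\,\mathrm E\left[(\cosh yV)^\theta\right]\le M(y)^\theta\le1 .$$

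By Lemma 3, $x$ is safe. ∎

No amount of noise does the same for plurality. The next theorem also covers two-round runoff ($j=2$) and any system that begins with a top-four plurality primary ($j=4$). Its proof is in Appendix A.

**Theorem 2.** *(No combinatorial moderation for plurality.) Fix any electorate in $\mathbb R^d$, any $T>0$ and any $j\ge1$. A voting system whose winner is always among the $j$ candidates with the largest first-round shares has no nonempty bounded exclusion zone.*

### 2.1 Uniform voters below the threshold

For uniform voters on $[0,1]$, the threshold is $T=1/12$. We now show that the guarantee of [16] holds over the whole range of noise levels.

**Theorem 3.** *(Combinatorial moderation at every noise level.) With uniform voters on $[0,1]$ and candidates in $[0,1]$, the interval $[1/6,5/6]$ is an exclusion zone of IRV for every $T>0$. No interval $[c,1-c]$ with $1/6<c\le 1/2$ is an exclusion zone for every $T>0$.*

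Here we keep the original coordinates and write $K_y(v)=e^{-(v-y)^2/2T}$. Lemmas 1 and 2 are unaffected by this change. We need one estimate, proved in Appendix A.

**Lemma 5.** *Let $T<1/12$ and $a<1/6<1/2\le x\le5/6<b\le1$. Put $h=1-(x+b)/2$ and $B=1-2h$. For uniform voters, the reference $Z^*=BK_a+hK_x+hK_b$ has $s^*(a)\le1$.*

*Proof of Theorem 3.* By Theorem 1 we may assume $T<1/12$. Let $x$ be the last candidate in $[1/6,5/6]$, with $x\ge1/2$ by symmetry. By Lemma 1 we may assume that $x$ has neighbors $a<1/6$ and $b>5/6$.

Take the reference of Lemma 5 and put $w=h(K_x+K_b)/Z^*$. Then $0<w<1$, and

$$h\big(s^*(x)+s^*(b)\big)=\int_0^1w=1-Bs^*(a)\ge2h .$$

The function $g=(K_b-K_x)/(K_b+K_x)$ is increasing and is odd about the midpoint of $[B,1]$. Thus $\int_B^1g=0$ and $g(B)<0$. Also $(g-g(B))(w-\mathbf 1_{[B,1]})<0$ except at $B$. Integrating this inequality gives

$$h\big(s^*(b)-s^*(x)\big)=\int_0^1gw<g(B)\left(\int_0^1w-2h\right)\le0 .$$

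Hence $s^*(x)>s^*(b)$, and so $s^*(x)>1\ge s^*(a)$.

Let $U$ be as in Lemma 2. If $U\equiv0$, then $s$ is proportional to $s^*$ and $x$ is safe. Otherwise, note that $U$ can have positive coefficients only at the consecutive positions $a,x,b$, and that its coefficient at $x$ is at least its coefficient at $b$. So Lemma 2 applies, and again $x$ is safe.

For the last claim, choose $c'\in(1/6,c)$ and use the field $\{c',1/2,1-c'\}$, as in [16]. As $T\to0$, the middle share tends to $1/2-c'<1/3$. The two outer shares are equal, so the middle candidate is eliminated for small $T$. ∎

The zone shrinks to a point as $T$ rises to $1/12$. With $z=y/2T$, the condition in Theorem 1(c) reads $z^{-2}\log(\sinh z/z)\le2T$. The left side decreases in $|z|$ and equals $1/6-z^2/180+O(z^4)$. This gives an exclusion zone about $1/2$ of radius $(1+o(1))\sqrt{10(1/12-T)}$.

## 3 General voters

We now allow asymmetric electorates in any dimension, with the mean as the center. The threshold is unchanged. For example, it is $1/12$ for uniform voters on $[0,1]^d$, whatever the value of $d$.

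**Theorem 4.** *(Mean voter theorem for IRV.) Consider any electorate in $\mathbb R^d$.*

*(a) The set $\{\mu\}$ is an exclusion zone of IRV if and only if $T\ge\sigma^2$.*

*(b) If $T>\sigma^2$, the position $R$ of the IRV winner from any field $S$ satisfies*

$$|R-\mu|\le\left(\frac{T+\sigma^2}{T-\sigma^2}\right)^{2}\min_{y\in S}|y-\mu| .$$

The idea in (b) is that the most central candidate can be eliminated only after every distant candidate is gone.

*Proof.* (a) Suppose $\gamma\le1$ and exactly one of $n\ge2$ remaining candidates is at $0$. Since $Z$ is not constant, Jensen's inequality gives $s(0)=\mathrm E[1/Z]>1/\mathrm EZ\ge1/n$. So this candidate is safe. Lemma 4 gives the converse.

(b) Let $C=(1+\gamma)/(1-\gamma)$. Factoring $p^2-q^2$ shows that, for $p,q\ge0$,

$$p^2\le q^2+\gamma(p+q)^2\quad\Longrightarrow\quad p\le Cq.\tag{4}$$

Let $x$ be a candidate closest to $0$, and put $\delta=|x|$. If $x$ wins, we are done. Otherwise consider the round in which $x$ is eliminated. All sums below run over the $n$ candidates in that round. Define

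$$g(z)=\tfrac12\left(\gamma|z-x|^2-|z|^2+\delta^2\right),\qquad W=\sum_z e^{g(z)},\qquad\omega_z=e^{g(z)}/W .$$

By Jensen's inequality and (1), every remaining candidate $y$ satisfies

$$s(y)\ge s(x)\ge\frac1{\mathrm E[Z/K_x]}\ge\frac1W.\tag{5}$$

Summing over $y$ gives $W\ge n$. The entropy of $\omega$ is at most $\log n$, so $\sum_z\omega_zg(z)\ge\log W-\log n\ge0$. Equivalently,

$$\sum_z\omega_z|z|^2\le Q^2,\qquad\text{where }\ Q=\Big(\delta^2+\gamma\sum_z\omega_z|z-x|^2\Big)^{1/2}.$$

Minkowski's inequality now gives $Q^2\le\delta^2+\gamma(Q+\delta)^2$, so $Q\le C\delta$ by (4). The point $m=\sum_z\omega_zz$ satisfies $|m|\le Q$.

By the weighted AM–GM inequality,

$$Z=W\sum_z\omega_ze^{-g(z)}K_z\ge W\,e^{V\cdot m-Q^2/2}.$$

Therefore

$$s(y)\le W^{-1}\exp\left(\tfrac12\left(\gamma|y-m|^2-|y|^2+Q^2\right)\right).$$

Comparing with (5) gives $|y|^2\le Q^2+\gamma(|y|+Q)^2$. By (4), $|y|\le CQ\le C^2\delta$. This holds for every remaining candidate, including the eventual winner. ∎

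The proof of (a) shows that when $T\ge\sigma^2$, a lone candidate at the mean has an above-average share against every nonempty set of rivals. Such a candidate is a Super Condorcet Winner, so by Durand's observation [4] no coalition of voters can profitably manipulate the outcome.

The same threshold governs moderation with many random candidates. Let $R_k$ be the position of the IRV winner among $k$ candidates drawn independently from a distribution $G$, which may differ from the voter distribution.

**Corollary 1.** *(Probabilistic moderation.) If $T>\sigma^2$ and $\mu$ lies in the support of $G$, then $R_k\to\mu$ in probability. If $T<\sigma^2$, there are $\varepsilon>0$ and a distribution $G$, with a density that is positive near $\mu$, such that $\Pr(|R_k-\mu|>\varepsilon)\to1$.*

The first claim is immediate from Theorem 4(b). The second is proved in Appendix A. Above the threshold we can also determine how strategic candidates behave.

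**Corollary 2.** *(Strategic candidates.) Let $T\ge\sigma^2$. Suppose $k\ge2$ candidates simultaneously choose positions to maximize their probability of winning under IRV, with ties broken uniformly at random. Then choosing $\mu$ is weakly dominant. In the unique Nash equilibrium, pure or mixed, every candidate chooses $\mu$.*

*Proof.* If $j$ rivals are at $\mu$, then choosing $\mu$ wins with probability $1/(j+1)$, by Theorem 4(a) and symmetry. Any other position wins with probability zero when $j\ge1$. So $\mu$ is weakly dominant. It is the unique best response whenever some rival chooses $\mu$ with positive probability.

In an equilibrium, someone chooses $\mu$ with positive probability. Otherwise a candidate who wins with probability at most $1/2$ could move there and win surely. All the other candidates therefore choose $\mu$ surely, and then so does the first. ∎

Finally, we return to the line without assuming symmetry. The Condorcet winner may now differ from the candidate closest to the mean, so Theorem 4 does not decide whether IRV elects them. Lemma 3 still applies if we replace the mirror image of a candidate by a position that ties with them. The proof is in Appendix A.

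**Theorem 5.** *(Asymmetric voters.) Consider any electorate on the line. If $T\ge\frac32\sigma^2$, then IRV elects a Condorcet winner from every field that has one. If $T<\sigma^2$, it fails to do so for some field.*

## 4 Discussion

In the logit spatial model, the possibility of a center squeeze depends on how the spread of the electorate compares with the non-ideological part of voters' preferences. For symmetric voters on the line, IRV is a Condorcet method exactly when the noise reaches the variance proxy. Polarization raises this threshold, but it never exceeds $1/4$ for voters on $[0,1]$, by Hoeffding's lemma. Conclusions about IRV drawn from noiseless spatial models can therefore change completely at a finite noise level. The ratio $T/\sigma^2$ is a natural quantity to estimate from survey data.

We leave three groups of questions open. First, we do not know whether the factor $3/2$ in Theorem 5 can be lowered to $1$, or what the best constant is in Theorem 4(b). Second, for uniform voters with $0<T<1/12$, we have bounded the smallest exclusion zone but have not determined it. Third, our proofs use Gumbel noise and quadratic loss. It would be valuable to know what survives when candidates differ in quality, when similar candidates receive correlated noise, or when ballots are truncated.

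## A Additional proofs

Since $\sigma^2<\infty$, the voter position has all exponential moments. This justifies the uses of continuity and dominated convergence below.

*Proof of Lemma 4.* The share of $y$ against $0$ is

$$\mathrm E\left[\frac1{1+e^{-(V\cdot y-|y|^2/2)}}\right]=\frac12-\frac{|y|^2}8+O(|y|^3).$$

So $0$ beats every sufficiently small $y\ne0$.

Since $\gamma>1$, the open set $O=\{y:M(y)>1\}$ is nonempty. It omits $0$, so it has a boundary point $a_0$, and $M(a_0)=1$. The position $0$ beats every point of $O$ close enough to $a_0$. This follows from the expansion above if $a_0=0$, and from (2) and continuity otherwise. Fix such a point $a\in O$.

As $n\to\infty$, we have $n\,\mathrm E[(K_a-1)/(n+K_a)]\to M(a)-1>0$. Fix $N\ge1$ such that this expectation is positive for $n=N$ and $n=N+1$. Let the field consist of $0$, $a$, and $N$ copies of $b=-\varepsilon a$. As $\varepsilon\downarrow0$,

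$$s(a)-s(0)\to \mathrm E\left[\frac{K_a-1}{N+1+K_a}\right]>0,\qquad\frac{s(b)-s(0)}\varepsilon\to \mathrm E\left[\frac{-a\cdot V}{N+1+K_a}\right]>0 .$$

The last inequality holds because $-a\cdot V$ has mean zero and $1/(N+1+K_a)$ is a strictly increasing function of it. For small $\varepsilon$, the candidate at $0$ thus beats both $a$ and $b$ and has the strictly smallest share.

The same computation works with $N$ in place of $N+1$. So for small $\varepsilon$ we also have

$$\mathrm E\left[\frac{K_0}{K_a+NK_b}\right]<\min_{y\in\{a,b\}}\mathrm E\left[\frac{K_y}{K_a+NK_b}\right],\tag{6}$$

which we use for Corollary 1. ∎

*Proof of Theorem 2.* Let $X$ be nonempty and bounded, and put $\rho=\sup_{y\in X}|y|$.

Suppose $\rho>0$, and take $y_0$ in the closure of $X$ with $|y_0|=\rho$. Then $\mathrm E[K_{-y_0}/K_{y_0}]=\mathrm Ee^{-2V\cdot y_0}>1$. By continuity, there are $y\in X$ and $z=-(1+\varepsilon)y_0\notin X$ with $\mathrm E[K_z/K_y]>1$. In the field with $N$ copies of $y$ and $j$ copies of $z$, we have $Ns(y)\le1$, while $Ns(z)\to \mathrm E[K_z/K_y]$ as $N\to\infty$. For large $N$, the top $j$ candidates are all at $z$.

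Now suppose $X=\{0\}$. Fix $a\ne0$ and put $f(y)=\mathrm E[K_y/K_a]$. Then $f(0)>1=f(a)$. The derivative of $f(-\varepsilon a)$ at $\varepsilon=0$ is $e^{|a|^2/2}\,\mathrm E[-a\cdot V\,e^{-a\cdot V}]>0$. So $f(z)>f(0)>f(a)$ for some $z=-\varepsilon a$ with $\varepsilon>0$. Take one candidate at $0$, $N$ at $a$, and $j$ at $z$. Then $Ns(y)\to f(y)$ at each of the three positions, and again the top $j$ candidates are all at $z$ for large $N$. ∎

*Proof of Lemma 5.* The function $\log((K_x+K_b)/K_a)$ is convex in $v$. Let $\log\lambda$ and $\xi$ be its value and slope at $v=B$, so that $\xi\ge(x-a)/T$. The function lies above its tangent. With $A=h\lambda/B$, this gives

$$Bs^*(a)\le\int_0^1\frac{dv}{1+Ae^{\xi(v-B)}}=\frac1\xi\log\frac{A+e^{\xi B}}{A+e^{-2\xi h}} .$$

The right side is at most $B$ exactly when

$$\lambda\ge\Psi(\xi):=\frac Bh\cdot\frac{1-e^{-2\xi h}}{1-e^{-\xi B}}.\tag{7}$$

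To prove (7), write $x=1/2+p/3$ and $b=5/6+q/3$, where $0\le p\le1$ and $0<q\le1/2$. Put $t=(p+q)/2\le3/4$ and $\kappa=1/(9T)>4/3$. Then $h=(1-t)/3$ and $B=(1+2t)/3$. Since $a<1/6$,

$$\xi\ge\xi_0:=3\kappa(1+p),\qquad\log\lambda\ge\kappa P+\log(1+e^{-\kappa Q}),\tag{8}$$

where $P=(1+p)(t+q/2)$ and $Q=(1+q-p)(1-t)$.

*Case 1: $t\ge1/4$.* Here $B\ge2h$, so $\Psi(\xi)\le(1+2t)/(1-t)$. Weighted AM–GM gives

$$\log(1+e^{-u})\ge-t\log t-(1-t)\log(1-t)-tu\ge t(1-t-\log t)-tu .$$

Using $t(1-t)\le1/4$ and $t\le p/2+1/4$, we also have

$$P-tQ=t^2+pt(2-t)+q\left(\tfrac{1+p}2-t(1-t)\right)\ge t^2+pt+qt=3t^2 .$$

Combining these with (8) and $\kappa>4/3$ gives

$$\log\lambda\ge t(1+3t-\log t)\ge(2+\log3)\,t>3.09\,t .$$

The function $\log((1+2t)/(1-t))$ is convex on $[1/4,3/4]$. Its values at the endpoints are $\log2<3.09/4$ and $\log10<3.09\cdot3/4$. It is therefore below $3.09\,t$ on the whole interval, which proves (7).

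*Case 2: $t<1/4$.* Here $B<2h$, so $\Psi$ is decreasing and it suffices to show $\lambda\ge\Psi(\xi_0)$. Put $u_0=\xi_0h=\kappa(1+p)(1-t)>1$ and $\zeta=1/(1+e^{u_0})<1/3$. With $\varphi(u)=u/(1-e^{-u})$, and since $B-h=t$,

$$\Psi(\xi_0)=(1+e^{-u_0})\,\frac{\varphi(u_0+\xi_0t)}{\varphi(u_0)} .$$

Comparing power series shows that $\operatorname{artanh}w\ge w/(1-w^2/3)$ on $[0,1)$. Equivalently, $\coth z-1/z\ge\frac13\tanh z$ for $z>0$. Hence, for $u\ge u_0$,

$$(\log\varphi)'(u)=\frac12-\frac12\left(\coth\frac u2-\frac2u\right)\le\frac12-\frac16\tanh\frac u2\le\frac{1+\zeta}3 .$$

It follows that

$$\log\Psi(\xi_0)\le\log(1+e^{-u_0})+\kappa(1+p)\,t\,(1+\zeta).$$

The tangent to the convex function $\log(1+e^{-u})$ at $u_0$ gives

$$\log(1+e^{-\kappa Q})\ge\log(1+e^{-u_0})+\zeta\kappa(1-t)(2p-q).$$

Combining the last two bounds with (8), we obtain

$$\frac{\log\lambda-\log\Psi(\xi_0)}\kappa\ge\zeta p\left(2(1-t)-\frac{1+p}2\right)+q\left(\frac{1+p}2-\zeta\Big(1-t+\frac{1+p}2\Big)\right).$$

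Both terms are nonnegative, because $0<t<1/4$, $0\le p\le1$ and $\zeta<1/3$. This proves (7). ∎

*Proof of the second claim of Corollary 1.* Take $a,b,N$ satisfying (6), and put $Z_0=(K_a+NK_b)/(N+1)$. Let $G$ be a mixture of the uniform distributions on the balls of radius $\eta$ about $0$, $a$ and $b$. Give the first ball weight $\eta$, and split the remaining weight between the other two in the ratio $1:N$. Call candidates in the first ball *central*.

Let $Z_k^+$ be $1/k$ times the sum of $K_y$ over all $k$ candidates, and define $Z_k^-$ in the same way using only the non-central ones. Until a non-central candidate is eliminated, $Z_k^-\le Z/k\le Z_k^+$. During those rounds, every central $x$ and non-central $y$ satisfy

$$k\,s(x)\le \mathrm E\Big[\sup_{|x'|\le\eta}K_{x'}\big/Z_k^-\Big],\qquad k\,s(y)\ge\min_{z\in\{a,b\}}\mathrm E\Big[\inf_{|y'-z|\le\eta}K_{y'}\big/Z_k^+\Big],$$

where the expectations are over the voter.

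Let $k\to\infty$ and then $\eta\to0$. By the law of large numbers, $Z_k^+$ and $Z_k^-$ both tend to $Z_0$. Once at least half the candidates are non-central, the integrands are bounded by a fixed exponential function of $|V|$. The two bounds therefore tend to $\mathrm E[K_0/Z_0]$ and $\min_{z\in\{a,b\}}\mathrm E[K_z/Z_0]$, and by (6) the first limit is strictly smaller.

So for a small fixed $\eta$, with probability tending to one, all central candidates are eliminated before any other candidate. The winner then lies within $\eta$ of $a$ or $b$. ∎

*Proof of Theorem 5.* The second claim is Lemma 4. For the first, $\gamma\le2/3$, so $L(t)=\mathrm Ee^{tV}$ satisfies $1\le L(t)\le e^{t^2/3}$. We begin by showing that

$$L'(t)\le\tfrac23\,t\,e^{t^2/2}\qquad\text{for }t>0.\tag{9}$$

Convexity of $\log L$ gives $L'(t)/L(t)\le t^{-1}\log L(2t)\le4t/3$. This proves (9) when $t^2\ge5$, since then $e^{t^2/6}>2$.

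For $t^2\le5$, we use the inequality $u(e^u-1)\le\frac89(e^{3u/2}-1-3u/2)$. It holds because the difference of the two sides vanishes at $0$ along with its derivative, and has second derivative $e^u(2e^{u/2}-2-u)\ge0$. Set $u=tV$ and $z=3t^2/4<4$. Taking expectations and using $\sinh w\le we^{w^2/6}$ for $w\ge 0$, we get

$$tL'(t)\le\tfrac89(e^z-1)\le\tfrac89\,z\,e^{z/2+z^2/24}\le\tfrac89\,z\,e^{2z/3}=\tfrac23\,t^2e^{t^2/2}.$$

This proves (9).

Now let $x$ be the last candidate at the Condorcet winner's position. We show that $x$ is safe. By Lemma 1, we may assume that $x$ has neighbors $a<x<b$. By the proof of Theorem 4(a), and reflecting if necessary, we may assume $x>0$.

By (1) and (2), every position in $[0,x)$ beats $x$. Since $x$ beats $a$, we have $a<0$, and by continuity some $\bar x\in(a,0)$ ties with $x$. Write $x=m+h$ and $\bar x=m-h$, and put

$$\tau=\frac{K_x-K_{\bar x}}{K_x+K_{\bar x}}=\tanh\big(h(V-m)\big).$$

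The tie says that $\mathrm E\tau=0$. Since $e^u\ge1+\tanh u$, we have $1\le \mathrm Ee^{\pm h(V-m)}\le e^{h^2/3\mp hm}$. Thus $|m|\le h/3$, and so $x\ge2h/3$ and $-\bar x\ge2h/3$.

Take $Z^*=K_x+K_{\bar x}$ and $t=b-x>0$. The function $hV-\tau$ is non-decreasing in $V$ and has mean zero. Chebyshev's inequality therefore gives $\mathrm E[\tau e^{tV}]\le hL'(t)$. By (9),

$$2s^*(b)=e^{-xt-t^2/2}\,\mathrm E\big[(1+\tau)e^{tV}\big]\le e^{-xt}\left(1+\tfrac23ht\right)\le1 .$$

Reflecting the line, and using $\bar x$ in place of $x$ with $t=\bar x-a$, gives $2s^*(a)\le1$ in the same way. By Lemma 3, $x$ is safe. ∎
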